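# The Entropic Conditional Central Limit Theorem under Feller's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(\xi_i,\eta_i)_{i\ge1}$ be independent copies of a pair $(\xi,\eta)$, where $\xi\in\mathbb R^d$ has an almost surely finite conditional covariance $V$. Let $D_n$ be the relative entropy of the law of $\xi_1+\dots+\xi_n$ given $\eta_1,\dots,\eta_n$, with respect to the Gaussian law with the same mean and covariance. We replace the usual integrability assumption on $V$ by Feller's stochastic compactness condition, taken uniformly over directions. Under this condition, $\mathbb ED_n\to0$ if and only if some $\mathbb ED_{n_0}$ is finite and the conditional characteristic function of $\xi$ satisfies an explicit condition, which is automatic for integrable $V$. For $d=1$, Feller's class is exactly the class of laws of $V$ on $(0,\infty)$ for which this criterion always holds. When $V$ has a finite, positive definite mean, we give criteria for almost sure and $L^1$ convergence that allow stationary ergodic states with conditionally independent summands. For independent pairs with $d=1$, finite entropy and a finite fourth moment, we determine the $1/n$ term of the conditional entropy.

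*MSC:* 60F05; 94A17.

## 1. Introduction

Following the work of Linnik [7], Barron [1] proved that normalized sums of i.i.d. random variables with finite variance converge to the Gaussian law in relative entropy as soon as one of them has finite entropy. Bobkov, Chistyakov and Götze found the $1/n$ term of this relative entropy under a fourth moment [2]. They also proved Berry–Esseen bounds for independent summands whose entropic distances to normality are uniformly bounded [3].

In the conditional problem, each summand $\xi_i$ comes with an observed state $\eta_i$, and one studies the law of $W_n=n^{-1/2}(\xi_1+\dots+\xi_n)$ given $\boldsymbol\eta_n=(\eta_1,\dots,\eta_n)$. Rubshtein [11] proved almost sure weak convergence for a class of stationary pairs. For independent pairs, Ma, Yao, Yuan and Zhang [8] obtained entropic convergence under a Fisher-information hypothesis. Ye, Yao, Yuan and Wang [14] then proved the following criterion. If $\xi$ is real, its conditional laws are absolutely continuous, and $\sigma^2=\mathbb E\operatorname{Var}(\xi\mid\eta)<\infty$, then
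$$
h_n:=\mathbb Eh(W_n\mid\boldsymbol\eta_n)\to\tfrac12\log(2\pi e\sigma^2)
\quad\Longleftrightarrow\quad h_{n_0}>-\infty\ \text{ for some }n_0. \tag{1.1}
$$
Ye and Yao [13] have since proved convergence in Fisher information, and hence in entropy, for log-concave conditional laws on $\mathbb R^d$, provided the averaged Fisher information is finite at some step. The entropic results of [8, 13, 14] all assume that the conditional variance is integrable.

The distance from a conditional law to normality is scale invariant, so the problem makes sense without this assumption. With heavy-tailed variances, however, the normalization stays random, and a single summand can carry a fixed proportion of the total variance.

This paper determines how far the finite-entropy criterion extends. We prove that weak convergence and finite entropy together are equivalent to entropic convergence whenever the conditional covariance satisfies Feller's condition [5]. We also characterize the weak convergence by a condition on a single pair. In dimension one, every variance law on $(0,\infty)$ that violates Feller's condition admits a counterexample.

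We strengthen (1.1) in its original finite-variance range as well. There we obtain almost sure convergence, in any dimension and for stationary ergodic states. For real summands with a fourth moment we obtain the exact $1/n$ term.

The main ingredient is a deterministic estimate. If a sum contains many blocks of controlled entropy, and its covariance is not exponentially large, then its relative entropy is controlled by its characteristic function near the origin. The other summands may be singular and much larger than these blocks. The underlying splitting of densities goes back to Prokhorov [9] and was adapted to entropy in [2, 3].

Section 2 contains the statements and two examples, Section 3 the deterministic estimates, and Section 4 the proofs of the theorems. One expansion is proved in Appendix A.

## 2. Main results

Let $\xi$ take values in $\mathbb R^d$ and $\eta$ in a measurable space. We always assume that $V=\operatorname{Cov}(\xi\mid\eta)$ is finite almost surely. This is no restriction, because a law with finite relative entropy with respect to a Gaussian law has a finite second moment. Put
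$$
\zeta=\xi-\mathbb E[\xi\mid\eta],\qquad S_n=\zeta_1+\dots+\zeta_n,\qquad \Sigma_n=V_1+\dots+V_n .
$$
For a random vector $X$ with covariance $\Gamma$, let $D(X)=\frac12\log\det(2\pi e\Gamma)-h(X)$. If $X$ has no density, set $h(X)=-\infty$ and $D(X)=\infty$. Evaluating these functionals at conditional laws gives the random variables
$$
H_n=h(S_n\mid\boldsymbol\eta_n),\qquad D_n=D(S_n\mid\boldsymbol\eta_n)=D(W_n\mid\boldsymbol\eta_n).
$$
For $t\in\mathbb R^d$, let
$$
v(t)=\langle Vt,t\rangle,\qquad m(t)=\mathbb E\min\{1,v(t)\},\qquad \psi(t)=\mathbb E[e^{i\langle t,\zeta\rangle}\mid\eta].
$$
We use two conditions:
$$
m(t)>0\ \text{ for }t\neq0,\qquad\text{and}\qquad \limsup_{t\to0}\frac{\mathbb P(v(t)>1)}{m(t)}<1; \tag{F}
$$
$$
\delta(t):=\mathbb E\big|\psi(t)-e^{-v(t)/2}\big|=o(m(t))\qquad(t\to0). \tag{G}
$$
For $d=1$ and $V\not\equiv0$, (F) is Feller's condition
$$
\limsup_{x\to\infty}\frac{x\,\mathbb P(V>x)}{\mathbb E[V;V\le x]}<\infty .
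$$
It holds for every regularly varying tail of negative index. Condition (G) is in the spirit of Rotar's condition [10] for normal convergence without asymptotic negligibility.

Let $f_n$ be the conditional characteristic function of $\Sigma_n^{-1/2}S_n$, with $f_n\equiv1$ if $\Sigma_n$ is singular. We say that the *weak conditional CLT* holds if $f_n(s)\to e^{-|s|^2/2}$ in probability for every $s$.

**Theorem 2.1 (Finite-entropy criterion under Feller's condition).** *Let $(\xi_i,\eta_i)_{i\ge1}$ be independent copies of $(\xi,\eta)$, and assume (F).*

*(a) The weak conditional CLT holds if and only if (G) holds.*

*(b) $D_n\to0$ in probability if and only if (G) holds and $\mathbb P(D_{n_0}<\infty)>0$ for some $n_0$.*

*(c) $\mathbb ED_n\to0$ if and only if (G) holds and $\mathbb ED_{n_0}<\infty$ for some $n_0$.*

**Theorem 2.2 (Optimality).** *Let $d=1$ and let $\pi$ be a law on $(0,\infty)$. In each case below there are i.i.d. pairs such that $V$ has law $\pi$, $D_1\le1$ almost surely, (G) holds, the weak conditional CLT holds almost surely, and the stated failure occurs.*

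*(a) If $\pi$ violates (F), then $D_n$ does not tend to $0$ in probability.*

*(b) If $\pi$ has infinite mean, then $\limsup_nD_n\ge1$ almost surely.*

By (b), a general almost sure theorem requires integrability of $V$. Under that assumption, independence of the states can be dropped. In the *ergodic model*, $(\eta_i)$ is stationary and ergodic with the marginal law of $\eta$. Given the whole sequence of states, the $\xi_i$ are independent with laws $\mu_{\eta_i}$, where $\mu_y$ is the law of $\xi$ given $\eta=y$. Independent copies are a special case.

**Theorem 2.3 (Ergodic states).** *In the ergodic model, let $\Sigma=\mathbb EV$ be finite and positive definite, and put $h_*=\frac12\log\det(2\pi e\Sigma)$.*

*(a) $D_n\to0$ almost surely if and only if $\mathbb P(D_{n_0}<\infty)>0$ for some $n_0$. In that case $h(W_n\mid\boldsymbol\eta_n)\to h_*$ almost surely.*

*(b) $h_n\to h_*$ if and only if $h_{n_0}>-\infty$ for some $n_0$. In that case $h(W_n\mid\boldsymbol\eta_n)\to h_*$ in $L^1$.*

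**Theorem 2.4 (Exact rate).** *Let $d=1$, $\sigma^2=\mathbb EV>0$ and $\mathbb E\zeta^4<\infty$.*

*(a) In the ergodic model, if $\mathbb P(D_{n_0}<\infty)>0$ for some $n_0$, then $nD_n\to(\mathbb E\zeta^3)^2/(12\sigma^6)$ almost surely.*

*(b) For independent copies, if $h_{n_0}>-\infty$ for some $n_0$, then*
$$
h_n=\frac12\log(2\pi e\sigma^2)-\frac1n\left(\frac{(\mathbb E\zeta^3)^2}{12\sigma^6}+\frac{\operatorname{Var}V}{4\sigma^4}\right)+o\!\left(\frac1n\right).
$$

**Remark 2.5 (Relation to earlier hypotheses).** If $\mathbb EV$ is finite and positive definite, then (F) and (G) hold. Indeed, $m(t)\ge c|t|^2$ near $0$, while $\mathbb P(v(t)>1)=o(|t|^2)$ and
$$
\delta(t)\le\mathbb E\min\{|t|^2|\zeta|^2,|t|^3|\zeta|^3\}+\mathbb E\min\{v(t),v(t)^2\}=o(|t|^2).
$$
Under (F), the condition $h_{n_0}>-\infty$ implies $\mathbb ED_{n_0}<\infty$, by (4.4) and (4.5) below. Thus Theorem 2.1(c) extends the relative-entropy conclusion of [14], and (1.1) is a special case of Theorem 2.3(b). We do not assume that the conditional laws of $\xi$ have densities.

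**Remark 2.6 (Earlier rates).** Upper bounds for $\mathbb ED_n$ appear in [8, Theorem 4.5] and [12, Theorem 3.3]. Both rely on conditional Fisher information, which Theorem 2.4 does not need. For constant $\eta$, Theorem 2.4 reduces to the leading term found in [2].

**Example 2.7 (Heavy-tailed intensity).** Let $\eta>0$ satisfy $\mathbb P(\eta>x)\sim x^{-a}$ with $0<a<1$. Given $\eta$, let $\xi$ be a Poisson variable of mean $\eta$ plus an independent uniform variable on $(0,1)$. Then $V=\eta+1/12$ has infinite mean and satisfies (F). For small $t$ we have $\log\psi(t)=-Vt^2/2+O(V|t|^3)$, so
$$
|\psi(t)-e^{-Vt^2/2}|\le CV|t|^3e^{-Vt^2/4}\le C'|t|\min\{1,Vt^2\}.
$$
Hence (G) holds. Since $H_1\ge0$, Theorem 2.1 gives $\mathbb ED_n\to0$, although $n^{-1/a}\Sigma_n$ has a nondegenerate stable limit.

**Example 2.8 (Two uniform noises).** In the example of [14], a fair coin selects the uniform law on $(-1,1)$ or on $(-2,2)$. Here $\sigma^2=5/6$, $\operatorname{Var}V=1/4$ and $\mathbb E\zeta^3=0$. Therefore
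$$
h_n=\frac12\log\frac{5\pi e}3-\frac9{100n}+o(1/n).
$$

## 3. Entropy estimates for independent sums

There is no conditioning in this section. We write $\phi$ for the standard Gaussian density and $\hat p(t)=\int e^{i\langle t,x\rangle}p(x)\,dx$. Besides the maximum-entropy property of Gaussian laws, we use the following standard facts for laws with finite second moments [4].

* **(E1)** For independent $X,Y$, we have $h(X+Y)\ge h(X)$ and, by data processing, $D(X+Y)\le D(X)+D(Y)$.
* **(E2)** If $p=(1-q)p_0+qp_1$ and the entropies are finite, then
$$0\le h(p)-(1-q)h(p_0)-qh(p_1)\le-q\log q-(1-q)\log(1-q).$$
* **(E3)** For independent $Y_1,\dots,Y_k$, the entropy power inequality gives $h(\sum_jY_j)\ge\frac d2\log k+\frac1k\sum_jh(Y_j)$.

### 3.1. Splitting the density

Fix $K\ge1$ and $\tau\in(0,1]$. The positive constants $c,C$ below depend only on $d,K,\tau$. A centered random vector $Y$ is *$K$-regular* if $\mathbb E|Y|^2\le K$ and $h(Y)\ge-K$. A centered, square-integrable $S$ is *$(K,N)$-regular*, where $N\ge1$, if
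$$
S=Y_0+Y_1+\dots+Y_N+R
$$
with independent terms and $K$-regular $Y_0,\dots,Y_N$.

The first lemma is a bound of Statulevičius type; see [3, Section 6] for $d=1$.

**Lemma 3.1.** *The density of a $K$-regular vector $Y$ can be written as $p=u+w$, with $0\le u\le C$, $w\ge0$ and $\int w\le1/2$. Moreover,*
$$
|\hat p(t)|\le e^{-c\min\{|t|^2,1\}},\qquad \operatorname{Cov}(Y)\succeq cI .
$$

*Proof.* Since $\phi\le1$, we have $\int p\log^+p\le\int p\log(p/\phi)+1\le C$. By Markov's inequality there is $M=M(d,K)$ such that $u=p\mathbf 1_{\{p\le M,\,|x|\le M\}}$ has mass at least $1/2$.

Let $t\ne0$, $\theta=\arg\hat p(t)$ and $0<s<1$. The points of $\{|x|\le M\}$ at which $\langle t,x\rangle-\theta$ is within $s$ of $2\pi\mathbb Z$ lie in at most $M|t|/\pi+2$ slabs of width $2s/|t|$. Their $u$-mass is at most $Cs/\min\{|t|,1\}$. This is at most $1/4$ if $s=c\min\{|t|,1\}$ with $c$ small. Hence
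$$
1-|\hat p(t)|=\int\big(1-\cos(\langle t,x\rangle-\theta)\big)p(x)\,dx\ge\tfrac14(1-\cos s).
$$
This bounds $\hat p$. Expanding $|\hat p|^2$ at $0$ gives the covariance bound. ∎

**Lemma 3.2.** *The density of a $(K,N)$-regular vector can be written as $p=g+w$, where $g,w\ge0$ and*
$$
q:=\int w\le2^{-N},\qquad h(w/q)\ge-K\ \text{ if }q>0,\qquad \int_{|t|>\tau}|\hat g|^2\le Ce^{-cN}.
$$

*Proof.* Split the density of $Y_j$ as $p_j=u_j+w_j$ by Lemma 3.1, and let $\rho$ be the density of $Y_0+R$. Set
$$
w=\rho*w_1*\dots*w_N,\qquad g=\sum_{j=1}^N\rho*w_1*\dots*w_{j-1}*u_j*p_{j+1}*\dots*p_N .
$$
Then $p=g+w$ by telescoping, and $q\le2^{-N}$. If $q>0$, then $w/q$ is the density of $Y_0$ plus an independent vector, so (E1) applies. For $|t|>\tau$ we have $|\hat g(t)|\le e^{-c(N-1)}\sum_j|\hat u_j(t)|$. Finally, $\|\hat u_j\|_2\le C$ by Plancherel's theorem. ∎

### 3.2. From low frequencies to entropy

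**Proposition 3.3 (Low-frequency criterion).** *There is $c_0=c_0(d,K,\tau)>0$ with the following property. Let $S$ be $(K,N)$-regular, with density $p$ and covariance $\Gamma$ satisfying $\det\Gamma\le e^{c_0N}$. Put*
$$
Q=(\det\Gamma)^{1/2}\int_{|t|\le\tau}\big|\hat p(t)-e^{-\langle\Gamma t,t\rangle/2}\big|^2dt .
$$
*Then $D(S)\le C+\log(1+Q)$. Moreover, $D(S)\to0$ along any sequence of such vectors for which $N\to\infty$ and $Q\to0$.*

*Proof.* Take $g,w,q$ from Lemma 3.2. Let $\tilde g$ be the image of the probability density $g/(1-q)$ under $x\mapsto\Gamma^{-1/2}x$. We have $|\hat g-\hat p|\le2^{-N}$, and $\Gamma\succeq cNI$ by Lemma 3.1. If $c_0$ is small enough, Plancherel's theorem gives
$$
\|(1-q)\tilde g-\phi\|_2^2=\frac{(\det\Gamma)^{1/2}}{(2\pi)^d}\int\big|\hat g(t)-e^{-\langle\Gamma t,t\rangle/2}\big|^2dt\le CQ+Ce^{-cN}. \tag{3.1}
$$
By (E2) and Lemma 3.2,
$$
D(S)=h(\phi)-h(\Gamma^{-1/2}S)\le h(\phi)-(1-q)h(\tilde g)+2^{-N}(K+c_0N). \tag{3.2}
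$$
Jensen's inequality gives $h(\tilde g)\ge-\log\|\tilde g\|_2^2$, and the first claim follows.

If $N\to\infty$ and $Q\to0$, then $\tilde g\to\phi$ in $L^2$ by (3.1). Apply Fatou's lemma to the nonnegative functions $\tilde g^2-\tilde g\log\tilde g$ along almost everywhere convergent subsequences. Since $\int\tilde g^2\to\int\phi^2$, this gives $\liminf h(\tilde g)\ge h(\phi)$. Now use (3.2). ∎

**Proposition 3.4 (Leading term).** *Let $S=X_1+\dots+X_n$ be a sum of independent centered real variables with finite fourth moments, and suppose that $B^2=\operatorname{Var}S\le An$. Suppose also that there are $N+1$ disjoint groups of summands whose sums are $K$-regular, where $N\ge n/A$. Put*
$$
\gamma=B^{-3}\sum_i\mathbb EX_i^3,\qquad L=B^{-4}\sum_i\mathbb EX_i^4 .
$$
*Then $D(S)\le CL$, and $D(S)=\gamma^2/12+o(L)$ as $L\to0$. Both estimates are uniform for fixed $K$ and $A$.*

The proof is in Appendix A.

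## 4. Proofs of the theorems

Constants may now depend on the law of $(\xi,\eta)$. We write
$$
F_n(t)=\prod_{i\le n}\psi_i(t),\qquad G_n(t)=e^{-\langle\Sigma_nt,t\rangle/2},\qquad Q_n=(\det\Sigma_n)^{1/2}\int_{|t|\le\tau}|F_n-G_n|^2dt .
$$

We first locate the regular blocks. Suppose that $\mathbb P(D_{n_0}<\infty)>0$. Choose $K$ so that the conditional law of $S_{n_0}$ is $K$-regular with probability $\beta>0$. Call a block of $n_0$ consecutive indices *good* if the sum of its $\zeta_i$ has a $K$-regular conditional law. Put $N_n=\lfloor\beta n/(4n_0)\rfloor$, and let $\mathcal A_n$ be the event that $\{1,\dots,n\}$ contains $N_n+1$ disjoint good blocks. For large $n$, the sum $S_n$ is conditionally $(K,N_n)$-regular on $\mathcal A_n$.

In the ergodic model, the starting points of good blocks have density $\beta$ almost surely. For each $n$, some residue class modulo $n_0$ contains at least a fraction $1/n_0$ of them. Hence, almost surely, $\mathcal A_n$ holds for all large $n$.

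For independent copies, let $U\ge0$ be a function of a fixed set of at most $dn_0$ states. At least $\lfloor n/n_0\rfloor-dn_0$ disjoint blocks avoid this set. Independence and Hoeffding's inequality give
$$
\mathbb E[U;\mathcal A_n^c]\le Ce^{-cn}\,\mathbb EU . \tag{4.1}
$$

### 4.1. Proof of Theorem 2.1

We derive some consequences of (F), prove necessity, and then prove sufficiency.

**Step 1: consequences of (F).** Choose $\alpha\in(0,1)$ and $\tau\in(0,1]$ so that $\mathbb P(v(t)>1)\le(1-\alpha)m(t)$ for $|t|\le\tau$. When (G) is assumed, take $\tau$ so small that also $\delta\le m/8$ on this ball.

Let $0<|t|\le\tau$. The formula $m(\lambda t)=\lambda^2\int_0^{\lambda^{-2}}\mathbb P(v(t)>x)\,dx$ shows that, for almost every $\lambda\in(0,1]$,
$$
\lambda\,\partial_\lambda m(\lambda t)=2m(\lambda t)-2\mathbb P(v(\lambda t)>1)\ge2\alpha\,m(\lambda t).
$$
Integrating, we obtain
$$
m(\lambda t)\le\lambda^{2\alpha}m(t)\qquad(0<\lambda\le1,\ |t|\le\tau). \tag{4.2}
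$$
Thus the compact set $T_n=\{|t|\le\tau:\ nm(t)\le1\}$ contains the ball of radius $\tau n^{-1/(2\alpha)}$. For $t\in T_n$ and $y\ge1$, subadditivity of $\min\{1,\cdot\}$ gives
$$
\mathbb P(\langle\Sigma_nt,t\rangle>y)\le n\,m(t/\sqrt y)\le y^{-\alpha}. \tag{4.3}
$$

Choose $t_1,\dots,t_d\in T_n$ to maximize $\Delta=|\det(t_1,\dots,t_d)|$. By Cramer's rule, each point of $T_n$ has coordinates in $[-1,1]$ in this basis. Hence the volume satisfies $|T_n|\le2^d\Delta$. By Hadamard's inequality, $\Delta^2\det\Sigma_n\le\prod_j\langle\Sigma_nt_j,t_j\rangle$. Therefore $R_n=|T_n|(\det\Sigma_n)^{1/2}$ satisfies
$$
\mathbb P(R_n>2^dy^{d/2})\le d\,y^{-\alpha}\qquad(y\ge1), \tag{4.4}
$$
and the lower bound on $|T_n|$ gives
$$
\tfrac12\log\det\Sigma_n\le\log(1+R_n)+C\log(2n). \tag{4.5}
$$

Finally, the kernels of the matrices $\mathbb E[V;\operatorname{tr}V\le k]$ decrease in $k$. Their intersection is trivial because $m>0$ off the origin, so one of these matrices is positive definite. By the strong law, the least eigenvalue of $\Sigma_n$ tends to infinity almost surely.

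**Step 2: necessity.** The finiteness conditions in (b) and (c) are clearly necessary. By Pinsker's inequality, either kind of entropic convergence implies the weak conditional CLT. It remains to derive (G) from the weak conditional CLT.

Let $t\to0$ with $t\ne0$, and take $n=\lfloor1/m(t)\rfloor$. Then $nm(t)\le1$ and $nm(t)\to1$. The functions $f_n$ are $1$-Lipschitz, so they converge uniformly on compact sets in probability. By (4.3), $\Sigma_n^{1/2}t$ is bounded in probability. Hence $\mathbb E|F_n(t)-G_n(t)|\to0$.

We drop the argument $t$ and write $g=e^{-v/2}$. Both $|\psi-1|$ and $|g-1|$ are at most $2\min\{1,v\}$. So the three numbers
$$
\mathbb E|\psi|^2,\qquad \mathbb E\psi g,\qquad \mathbb Eg^2
$$
are $1+O(1/n)$. Their $n$th powers are $\mathbb E|F_n|^2$, $\mathbb EF_nG_n$ and $\mathbb EG_n^2$. These powers differ by $o(1)$, and their moduli are bounded away from zero. For $z=1+O(1/n)$ we have $\log|z^n|=n(\operatorname{Re}z-1)+O(1/n)$. The real parts of the three numbers therefore differ by $o(1/n)$, which gives
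$$
n\mathbb E|\psi-g|^2\to0,\qquad n\mathbb E[g(\operatorname{Re}\psi-g)]\to0 . \tag{4.6}
$$
Fix $\varepsilon\in(0,1)$. Since $n\mathbb P(v>\varepsilon)\le1/\varepsilon$, the Cauchy–Schwarz inequality yields
$$
n\mathbb E[|\psi-g|;v>\varepsilon]\to0 . \tag{4.7}
$$

For small variances we use positivity. Let $k(x)=\cos x-1+x^2/2\ge0$ and
$$
r=\mathbb E[k(\langle t,\zeta\rangle)\mid\eta]=\operatorname{Re}\psi-1+v/2 .
$$
On $\{v\le\varepsilon\}$ we have $g\ge1/2$ and $|\operatorname{Re}\psi-g-r|\le\varepsilon v$. Also $n\mathbb E[v;v\le\varepsilon]\le1$. Hence (4.6) and (4.7) imply
$$
\limsup n\mathbb E[r;v\le\varepsilon]\le2\varepsilon .
$$
The function $k$ is positive off $0$, of order $x^4$ at $0$, and of order $x^2$ at infinity. So $|\sin x-x|\le C|x|\sqrt{k(x)}$ for all $x$, and the conditional Cauchy–Schwarz inequality gives $|\operatorname{Im}\psi|\le C\sqrt{vr}$. One more application of Cauchy–Schwarz gives
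$$
\limsup n\delta(t)\le3\varepsilon+C\sqrt{2\varepsilon}.
$$
As $\varepsilon$ is arbitrary, (G) holds.

**Step 3: sufficiency in (a).** Assume (G), and put $\epsilon(t)=\delta(t)/m(t)$ with $\epsilon(0)=0$. We have $1-e^{-x/2}\ge\frac38\min\{1,x\}$ for $x\ge0$. Hence, for $|t|\le\tau$, both $\mathbb Ee^{-v(t)/2}$ and $\mathbb E|\psi(t)|$ are at most $1-m(t)/4$. Telescoping the products and using independence, we obtain
$$
\mathbb E|F_n(t)-G_n(t)|\le n\delta(t)\big(1-m(t)/4\big)^{n-1}\le C\epsilon(t)e^{-nm(t)/8}.
$$
Let $T_{n,k}=\{|t|\le\tau:\ nm(t)\le k\}$. By (4.2), $T_{n,k}\subset k^{1/(2\alpha)}T_n$. For fixed $k$ these sets shrink to the origin, because $m$ is continuous and positive elsewhere. Put $I_n=|T_n|^{-1}\int_{|t|\le\tau}|F_n-G_n|^2dt$. Splitting the integral over the sets $\{k-1<nm\le k\}$ and using dominated convergence gives
$$
\mathbb EI_n\le C\sum_{k\ge1}k^{d/(2\alpha)}e^{-k/8}\sup_{T_{n,k}}\epsilon\longrightarrow0 .
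$$
Now $Q_n=R_nI_n$, so $\log(1+Q_n)\le\log(1+R_n)+I_n$. By (4.4),
$$
Q_n\to0\ \text{ in probability},\qquad \{\log(1+Q_n)\}\ \text{ is uniformly integrable}. \tag{4.8}
$$
When $\Sigma_n$ is invertible, $Q_n$ is the integral of $|f_n(s)-e^{-|s|^2/2}|^2$ over the ellipsoid $\{|\Sigma_n^{-1/2}s|\le\tau\}$. By Step 1, these ellipsoids almost surely contain any given ball for large $n$. Since $f_n$ is $1$-Lipschitz, the weak conditional CLT follows.

**Step 4: sufficiency in (b).** Assume also that $\mathbb P(D_{n_0}<\infty)>0$, and let $\mathcal B_n=\{\det\Sigma_n\le e^{c_0N_n}\}$. By (4.1), (4.4) and (4.5), the events $\mathcal A_n^c$ and $\mathcal B_n^c$ have probability at most $Ce^{-cn}$. On $\mathcal A_n\cap\mathcal B_n$, Proposition 3.3 applies to the conditional law of $S_n$. Together with (4.8), it shows that $D_n\mathbf 1_{\mathcal A_n\cap\mathcal B_n}$ tends to $0$ in probability and is uniformly integrable for large $n$. Thus
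$$
\mathbb E[D_n;\mathcal A_n\cap\mathcal B_n]\to0, \tag{4.9}
$$
and (b) follows.

**Step 5: sufficiency in (c).** Assume that $\mathbb ED_{n_0}<\infty$. On $\mathcal A_n$ we have $H_n\ge-K$, so $D_n\le C\log(2n)+\log(1+R_n)$. By (4.4) and the Cauchy–Schwarz inequality, $\mathbb E[D_n;\mathcal A_n\setminus\mathcal B_n]\to0$.

It remains to treat $\mathcal A_n^c$. Let $n\ge\ell:=dn_0$. For $E\subset\{1,\dots,n\}$ with $|E|=\ell$, let $\Sigma_E$ and $D_E$ be the conditional covariance and the conditional value of $D$ for $\sum_{i\in E}\zeta_i$. By (E1), $\mathbb ED_E\le d\,\mathbb ED_{n_0}$.

Every $d\times d$ minor of the $d\times dn$ matrix $(V_1^{1/2},\dots,V_n^{1/2})$ involves at most $d$ indices. The Cauchy–Binet formula therefore gives $\det\Sigma_n\le\sum_{|E|=\ell}\det\Sigma_E$. Apply the first inequality of (E1) to a set $E$ that maximizes $\det\Sigma_E$. This gives
$$
D_n\le\frac\ell2\log n+\sum_{|E|=\ell}D_E .
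$$
By (4.1), $\mathbb E[D_n;\mathcal A_n^c]\le Cn^\ell e^{-cn}\to0$. With (4.9), this proves (c). ∎

### 4.2. Proof of Theorem 2.2

In both cases $\pi$ has infinite mean, by Remark 2.5.

**The construction.** For $0<s\le1/10$, put $q=1/\log(1/s)$ and $a^2=(1-qs^2)/(1-q)\ge1$. Let $U_s$ have the mixture law
$$
(1-q)\,\mathcal N(0,a^2)+q\,\mathcal N(0,s^2),
$$
with density $p_s$. It has variance one, and $D(U_s)\le1$ by the lower bound in (E2). If $R$ is independent of $U_s$ and $\operatorname{Var}R\le s^2$, the upper bound in (E2) gives
$$
h(U_s+R)\le h(\phi)+\tfrac{1-q}2\log(a^2+s^2)+\tfrac q2\log(2s^2)+o(1)=h(\phi)-1+o(1) \tag{4.10}
$$
as $s\to0$, uniformly in $R$. The quantity $\theta(s)=\int(1+x^2)|p_s-\phi|$ is at most $4$ and tends to $0$ with $s$. Both densities are centered, so
$$
|\hat p_s(t)-e^{-t^2/2}|\le\theta(s)\min\{1,t^2\}.
$$

Given numbers $x_k>0$ and $0<b_k\le1/100$ with $b_k\to0$, define
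$$
s(x)^2=\sup_k\,b_k\min\{1,x_k/x\}.
$$
Then $0<s(x)\le1/10$, and $s(x)\to0$ as $x\to\infty$. Let $\eta=V$ have law $\pi$. Given $V$, let $\xi$ have the law of $\sqrt V\,U_{s(V)}$. Then $D_1\le1$.

With $\theta_M=\sup_{x>M}\theta(s(x))$, we have
$$
\delta(t)\le4Mt^2+\theta_M\,m(t),\qquad |f_n(t)-e^{-t^2/2}|\le t^2\Big(\frac{4Mn}{\Sigma_n}+\theta_M\Big).
$$
Since $\mathbb EV=\infty$, we have $t^2=o(m(t))$ as $t\to0$, and $n/\Sigma_n\to0$ almost surely. Letting $M\to\infty$ proves (G) and the almost sure weak conditional CLT. On the other hand, (4.10) shows that, for $i\le n$,
$$
\Sigma_n-V_i\le s(V_i)^2V_i\quad\Longrightarrow\quad D_n\ge1-o(1)\ \text{ as }V_i\to\infty . \tag{4.11}
$$
It remains to choose $x_k$ and $b_k$.

**Part (a).** Since (F) fails, we can choose $x_k\to\infty$ so that
$$
b_k^2:=\frac{\mathbb E[V;V\le x_k]}{x_k\mathbb P(V>x_k)}\to0,\qquad 0<b_k\le1/100 .
$$
Let $n_k=\lceil1/\mathbb P(V>x_k)\rceil$. With probability tending to $1/e$, exactly one of $V_1,\dots,V_{n_k}$ exceeds $x_k$. By Markov's inequality, those not exceeding $x_k$ sum to at most $b_kx_k$ with probability at least $1-2b_k$. Since $s(x)^2x\ge b_kx_k$ for $x>x_k$, (4.11) gives
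$$
\liminf_k\mathbb P(D_{n_k}>1/2)\ge1/e .
$$

**Part (b).** We use a fact due to Kesten [6]: if $\mathbb EV=\infty$, then for each $M>0$, almost surely $V_n>M\Sigma_{n-1}$ infinitely often. Here is a proof.

Let $\bar\pi(x)=\mathbb P(V>x)$ and $A(x)=\mathbb E\min\{V,x\}$. The function $A$ is concave and unbounded, with right derivative $\bar\pi$. Let $\mathcal E$ be the event that $V_n>M\Sigma_{n-1}$ only finitely often. By Lévy's conditional Borel–Cantelli lemma, $\sum_n\bar\pi(M\Sigma_{n-1})<\infty$ almost surely on $\mathcal E$. For $n\ge2$, the variables
$$
Z_n=\min\{V_n,M\Sigma_{n-1}\}\,\frac{\bar\pi(M\Sigma_{n-1})}{A(M\Sigma_{n-1})}\in[0,1]
$$
have conditional means $\bar\pi(M\Sigma_{n-1})$ given the past. So $\sum Z_n<\infty$ almost surely on $\mathcal E$. On $\mathcal E$, concavity of $\log A$ gives, for large $n$,
$$
\log A(M\Sigma_n)-\log A(M\Sigma_{n-1})\le MZ_n .
$$
Since $A(M\Sigma_n)\to\infty$ almost surely, $\mathbb P(\mathcal E)=0$.

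Now take $b_k=1/(100k)$, and let $\nu_k$ be the first $n>k$ with $\Sigma_{n-1}\le b_kV_n$. It is finite almost surely. Choose $x_k$ with $\mathbb P(V_{\nu_k}>x_k)\le2^{-k}$. Almost surely, $s(V_{\nu_k})^2\ge b_k$ for large $k$, and $V_{\nu_k}\ge\Sigma_k\to\infty$. By (4.11), $\liminf_kD_{\nu_k}\ge1$. ∎

### 4.3. Proof of Theorem 2.3

Necessity is immediate in both parts.

(a) By the ergodic theorem, almost surely $\Sigma_n/n\to\Sigma$ and, for every integer $M$,
$$
\frac1n\sum_{i\le n}\mathbb E\big[|\zeta_i|^2\mathbf 1_{\{|\zeta_i|>M\}}\mid\eta_i\big]\to\mathbb E\big[|\zeta|^2;|\zeta|>M\big].
$$
So Lindeberg's condition holds for almost every sequence of states. Hence $F_n(s/\sqrt n)$ and $G_n(s/\sqrt n)$ both tend to $e^{-\langle\Sigma s,s\rangle/2}$ for all $s$.

For large $n$ the event $\mathcal A_n$ holds, and Lemma 3.1 bounds both functions in modulus by $e^{-c|s|^2}$ on $\{|s|\le\sqrt n\}$. With $\tau=1$, dominated convergence gives $Q_n\to0$. Since $\det\Sigma_n=O(n^d)$, Proposition 3.3 gives $D_n\to0$. Finally,
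$$
h(W_n\mid\boldsymbol\eta_n)=\tfrac12\log\det(2\pi e\Sigma_n/n)-D_n\to h_* .
$$

(b) Let $k=\lfloor n/n_0\rfloor\ge1$, and let $H^{(1)},\dots,H^{(k)}$ be the conditional entropies of the sums over successive disjoint blocks of length $n_0$. They are identically distributed and integrable. By (E1), (E3) and the maximum-entropy bound,
$$
\frac d2\log\frac kn+\frac1k\sum_{j\le k}H^{(j)}\le h(W_n\mid\boldsymbol\eta_n)\le C+\frac1n\sum_{i\le n}\operatorname{tr}V_i .
$$
Averages of identically distributed integrable variables are uniformly integrable. The convergence in (a) therefore holds in $L^1$. ∎

### 4.4. Proof of Theorem 2.4

(a) Let $\gamma_n$ and $L_n$ be the quantities of Proposition 3.4 for the conditional law of $S_n$. By the ergodic theorem, almost surely
$$
\Sigma_n/n\to\sigma^2,\qquad \sqrt n\,\gamma_n\to\mathbb E\zeta^3/\sigma^3,\qquad nL_n\to\mathbb E\zeta^4/\sigma^4 .
$$
Since $\mathcal A_n$ holds for large $n$, Proposition 3.4 gives the claim.

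(b) Put $y_n=\Sigma_n/(n\sigma^2)$, so that $\mathbb Ey_n=1$. Then $\frac12\log(2\pi e\sigma^2)-h_n=\mathbb E\Delta_n$, where
$$
\Delta_n=\tfrac12\log(2\pi en\sigma^2)-H_n+\tfrac12(y_n-1)=D_n+\tfrac12(y_n-1-\log y_n)\ge0 .
$$
For $n\ge n_0$ we have $H_n\ge H_{n_0}$, so $\Delta_n\le C\log(2n)+|H_{n_0}|+y_n$. Applying (4.1) to $1$, $|H_{n_0}|$ and each $V_i$ gives $\mathbb E[\Delta_n;\mathcal A_n^c]=o(1/n)$.

The nonnegative variables $Z_n=n(y_n-1)^2$ converge in law by the central limit theorem. They have the same mean $\operatorname{Var}V/\sigma^4$ as their limit, so they are uniformly integrable. On $\mathcal A_n$ we have $y_n\ge c$ by Lemma 3.1. The function $(y-1-\log y)/(y-1)^2$ is bounded on $[c,\infty)$ and tends to $1/2$ as $y\to1$. Hence
$$
\frac n2\,\mathbb E[y_n-1-\log y_n;\mathcal A_n]\to\frac{\operatorname{Var}V}{4\sigma^4}.
$$

Let $n$ be large. On $\mathcal A_n\cap\{y_n\le2\}$, Proposition 3.4 gives $D_n\le CL_n$. On $\mathcal A_n\cap\{y_n>2\}$, (E1) and (E3) give $D_n\le C+\frac12\log y_n\le C'(y_n-1)^2$. Thus
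$$
nD_n\mathbf 1_{\mathcal A_n}\le\frac Cn\sum_{i\le n}\mathbb E[\zeta_i^4\mid\eta_i]+CZ_n .
$$
The right side is uniformly integrable. By (a), $n\mathbb E[D_n;\mathcal A_n]\to(\mathbb E\zeta^3)^2/(12\sigma^6)$. Adding the three contributions proves (b). ∎

## Appendix A. Proof of Proposition 3.4

The argument follows the Edgeworth method of [2, 3], with Lemma 3.2 in place of their hypotheses on the summands. Constants depend only on $K$ and $A$.

Let $Z_i=X_i/B$ and $Z=S/B$. Standard moment inequalities give
$$
L\ge\frac1n,\qquad \max_i\mathbb EZ_i^2\le\sqrt L,\qquad |\gamma|\le\sum_i\mathbb E|Z_i|^3\le\sqrt L,\qquad \mathbb EZ^4\le3+L .
$$
Lemma 3.1 gives $B^2\ge cn$, and (E1) and (E3) give $D(S)\le C$. It therefore suffices to prove the expansion as $L\to0$. In that regime $n\to\infty$, and any quantity exponentially small in $n$ is $O(L^2)$.

**Step 1: characteristic functions.** Let $\chi_i$ be the characteristic function of $Z_i$, and let $f=\prod_i\chi_i$. Put $a(x)=\gamma(x^3-3x)/6$. The Fourier transform of $(1+a)\phi$ is $f_*(t)=e^{-t^2/2}(1+\gamma(it)^3/6)$. We claim that
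$$
|(f-f_*)^{(k)}(t)|\le CLe^{-ct^2}\qquad(|t|\le2B,\ 0\le k\le3). \tag{A.1}
$$

For $|t|\le L^{-1/12}$ we have $|\chi_i(t)-1|\le1/2$. By Lyapunov's inequality, $|(\log\chi_i)^{(4)}(t)|\le C\mathbb EZ_i^4$ on this interval. Taylor's formula gives
$$
f=e^{-t^2/2+z},\qquad z=\gamma(it)^3/6+\rho,\qquad |\rho^{(k)}|\le CL|t|^{4-k}.
$$
In particular, $|z^{(k)}|\le C\sqrt L(1+|t|)^3\le C$. Hence $e^z-1-z+\rho$ and its first three derivatives are $O(L(1+|t|)^6)$. Since $f-f_*=e^{-t^2/2}(e^z-1-z+\rho)$, (A.1) holds in this range.

For $L^{-1/12}\le|t|\le2B$, expand $f^{(k)}$ by Leibniz's rule. Each term leaves at least $N-2$ regular groups undifferentiated. By Lemma 3.1 and $B^2\le An$, their product is at most $e^{-ct^2}$ in modulus. Also
$$
\sum_i|\chi_i'|\le|t|,\qquad \sum_i|\chi_i''|\le1,\qquad \sum_i|\chi_i'''|\le1 .
$$
Thus $|f^{(k)}(t)|\le C(1+|t|)^3e^{-ct^2}$, which is at most $CLe^{-ct^2/2}$ in this range. A bound of the latter form also holds for $f_*^{(k)}$. This proves (A.1).

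**Step 2: densities.** Apply Lemma 3.2 with $\tau=1$ and rescale. The density of $Z$ is then $g+w$, where
$$
q=\int w\le2^{-N},\qquad h(w/q)\ge-K-\log B\ \text{ if }q>0,\qquad \int_{|t|>B}|\hat g|^2\le Ce^{-cn}.
$$
Put $r=g-(1+a)\phi$. Fix a smooth even function $\kappa:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define $r_0$ by $\hat r_0(t)=\kappa(t/B)(f-f_*)(t)$. By (A.1) and Plancherel's theorem, $\int(1+x^6)|r_0|^2\le CL^2$. The difference
$$
\hat r-\hat r_0=\kappa(t/B)(\hat g-f)+(1-\kappa(t/B))(\hat g-f_*)
$$
has $L^2$ norm at most $Ce^{-cn}$. Consequently,
$$
\int r^2+\int_{|x|\le n}x^6r^2\le CL^2,\qquad \int_{|x|>n}x^2g\le\frac{\mathbb EZ^4}{n^2}\le4L^2 . \tag{A.2}
$$
By Jensen's inequality and the Cauchy–Schwarz inequality,
$$
q\log q\le\int w\log\frac w\phi\le q(K+\log B+1)+\tfrac12\sqrt{q\,\mathbb EZ^4}.
$$
Let $\Lambda(y)=y\log y-y+1$, so that $0\le\Lambda(y)\le(y-1)^2$ for $y\ge0$. The last display and (E2) give
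$$
D(S)=\int\Lambda(g/\phi)\,\phi+O(e^{-cn}). \tag{A.3}
$$

**Step 3: the central region.** Define $T>2$ by $T^2\phi(T)=L$, so that $T\sim\sqrt{2\log(1/L)}$. On $[-T,T]$ we have $|a|\le C\sqrt L\,T^3=o(1)$. Put $b=r/\phi$. By (A.2),
$$
\int_{-T}^Tb^2\phi\le\frac{CL^2}{T^6\phi(T)}=\frac{CL}{T^4}=o(L).
$$
The identity $\Lambda(y)=\Lambda(y')+(y-y')\log y'+y'\Lambda(y/y')$ shows that, when $|a|\le1/2$,
$$
|\Lambda(1+a+b)-\Lambda(1+a)|\le2|ab|+2b^2 .
$$
Moreover, $\Lambda(1+a)=(\frac12+o(1))a^2$ uniformly on $[-T,T]$, and $\int_{-T}^Ta^2\phi=(1+o(1))\gamma^2/6$. Since $g/\phi=1+a+b$ and $\gamma^2\le L$, the Cauchy–Schwarz inequality gives
$$
\int_{-T}^T\Lambda(g/\phi)\,\phi=\frac{\gamma^2}{12}+o(L).
$$

**Step 4: the tails.** We have $0\le\Lambda(g/\phi)\phi\le g^2+x^2g/2+\phi$. Gaussian tail estimates and (A.2) give
$$
\int_{|x|>T}g^2\le CL^2,\qquad \int_{|x|>T}x^2(1+|a|)\phi\le\frac{CL}T,\qquad \int_{T<|x|\le n}x^2|r|\le\frac{CL}{\sqrt T}.
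$$
The last bound is the Cauchy–Schwarz inequality applied to $|x|^{-1}\cdot|x|^3|r|$. Together with the second estimate in (A.2), these bounds show that $\{|x|>T\}$ contributes $o(L)$ to (A.3). Hence $D(S)=\gamma^2/12+o(L)$. ∎
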